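# A Square-Root Law for Low-Rank Channel Gain Cartography in the Discrete Ellipse Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tomographic channel gain cartography predicts the gain of every link in an area by estimating an $n\times n$ spatial loss field (SLF) from the links measured among $N$ radios. This paper determines, up to logarithmic factors, how many radios a rank-$r$ SLF requires. The setting is the discrete normalized ellipse model, with ellipses a bounded number of pixels wide. Static radios are placed uniformly at random over the imaged square and a margin around it, and all pairs are measured. For each fixed rank-$r$ SLF, nuclear norm minimization is exact with high probability from the noiseless data of $O(\sqrt{nr}\log^2 n)$ radios. No incoherence is assumed, and no placement of $\sqrt{2nr}$ or fewer radios suffices. Under noise of bounded energy, the largest normalized error over all links is optimal up to logarithmic factors. If the singular subspaces are uniformly random and $r,k\le n^{1/4}$, the noiseless data of $O(k\sqrt{nr}\log^4 n)$ radios also separate arbitrary outliers, provided that no strip one pixel wide contains more than $k$ of them.**

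***Index Terms*— Channel gain cartography, RF tomography, low rank and sparse models, sample complexity, Mellin transform.**

## I. Introduction

A channel gain map gives the attenuation between any two points of an area, including points where no radio has been. Tomographic methods build it by writing the shadowing of each link as a weighted sum of a spatial loss field (SLF) along the link [2], [3]. Lee, Kim, and Giannakis [1] modeled the SLF as a low-rank matrix plus sparse outliers, and estimated it by convex optimization. In their experiments, 52 radios gave a good reconstruction of a $40\times40$ field. Their analysis concerns the solvers, and leaves open when the solution is the true map. Later work has addressed unknown weight functions [4], learned estimators [5], and worst-case guarantees over classes of admissible maps [6].

The question taken up here is how many *radios* a low-rank prior saves. An unstructured $n\times n$ field needs at least of order $n$ radios. A rank-$r$ field has about $nr$ degrees of freedom, so order $\sqrt{nr}$ radios could suffice if all their links were informative.

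Existing theory does not decide this. Guarantees for compressive principal component pursuit assume uniformly random subspaces [7] or nearly isometric random maps [8]. Gross [9] recovers any low-rank matrix from coefficients in an orthonormal basis of matrices with small spectral norm, but the coefficients are sampled independently. Tomographic guarantees such as [10], [11] concern sparse images. The closest result is that of Hügel, Rauhut, and Strohmer [12]. They showed that the $N^2$ dependent measurements of a random antenna array recover a scene with about $N^2$ targets. Their measurements factor into a transmitter term and a receiver term from a bounded orthonormal system. Ellipse weights have no such factorization, and keeping only links with disjoint endpoints would take at least $2nr$ radios.

The present work proves that order $\sqrt{nr}$ radios suffice, up to logarithms, for the measurement model and convex program of [1]. The radios are random and cover a margin around the imaged area, and the ellipses are a bounded number of pixels wide. The guarantee holds with high probability for each fixed field, including coherent ones such as axis-parallel walls. To our knowledge, it is the first near-optimal guarantee for low-rank recovery from tomographic link sums. A second theorem allows scattered outliers when the singular subspaces are random.

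The main obstacle is that the links of one radio form a fan, and there are only $N$ fans to average. The key observation is that a fan is a superposition of the waves $\big((p_2-x_2)/(p_1-x_1)\big)^{i\tau}$, each of which has *rank one* as a function of the pixel $p$. Exponential sum estimates show that different radios produce nearly orthogonal factors. This yields exactly the cancellation needed at $N\approx\sqrt{nr}$. The borrowed tools are the golfing scheme [9], Hoeffding's decomposition [13], linearization of maximal functions as in [14], an uncertainty principle in the spirit of [15], and a chaining bound [16].

Section II gives the model. Section III proves the square-root law and its converse, Section IV treats outliers, and Section V concludes. Longer proofs are in the Appendix.

*Notations:* The spectral, Frobenius, nuclear, and entrywise $\ell_1$ and $\ell_\infty$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$. The adjoint is $(\cdot)^*$, and $\langle X,Y\rangle:=\mathrm{tr}(X^*Y)$. Constants, including those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on the parameters $w$ and $\kappa$ below. Throughout, $n\ge n_0(w,\kappa)$.

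## II. System Model and Problem Statement

Let $\mathcal S:=[0,1]^2$ be the imaged area and $\mathcal G:=\{1/n,2/n,\dots,1\}^2$ its grid. Matrices are identified with functions on $\mathcal G$, with the first coordinate indexing rows. For $x\ne y$ and $p\in\mathcal G$, let

$$J_{xy}(p):=\mathbf 1\{|x-p|+|p-y|<|x-y|+\delta\},\qquad W_{xy}:=J_{xy}/\sqrt{|x-y|}.\tag{1}$$

As in [1, (4)–(6)], an SLF $F\in\mathbb R^{n\times n}$ produces the shadowing $s(x,y):=\langle W_{xy},F\rangle$. The channel gain in dB is $s(x,y)$ plus a known pathloss. The following assumptions are in force.

- **(a1)** $\delta=w^2/n^2$ for a fixed $w>0$.
- **(a2)** The $N$ radios are i.i.d. uniform on $\mathcal A:=[-\kappa,1+\kappa]^2$ for a fixed $\kappa\in(0,1]$, independently of the SLF.
- **(a3)** Each of the $N(N-1)/2$ links is measured once. The data are $\check s=\mathcal W(F)+\epsilon$, where $\mathcal W(F)$ lists the shadowings and $\epsilon$ is any vector with $\|\epsilon\|_2\le\varepsilon$.

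Assumption (a1) matches the pixel size to the width of the Fresnel zone. The synthetic test of [1] corresponds to $w^2=2.4$. The margin in (a2) lets links cross the corners of $\mathcal S$.

Write $y-x=d\,e$ with $d>0$ and $e=(\cos\theta,\sin\theta)$, and let $\nu=\nu_\theta:=(-\sin\theta,\cos\theta)$. Put $d_1:=(p-x)\cdot e$ and $d_2:=(y-p)\cdot e$. The equation of the ellipse shows that $J_{xy}(p)=1$ exactly when $d_1,d_2>-\delta/2$ and

$$n|(p-x)\cdot\nu|<\omega(p,x,y):=\frac{w\sqrt{(2d+\delta)(2d_1+\delta)(2d_2+\delta)}}{2(d+\delta)}.\tag{2}$$

In particular, the ellipse has width $O(1/n)$. Since $\|J_{xy}\|^2$ is at most the largest row sum times the largest column sum,

$$\|J_{xy}\|^2\lesssim\min\{n,\ 1/|\sin2\theta|\}.\tag{3}$$

The estimator of [1] for a static field, and its noiseless version, are

$$\text{(P1)}\quad\min_{L,E}\ \tfrac12\|\mathcal W(L+E)-\check s\|_2^2+\lambda\big(\|L\|_*+\mu\|E\|_1\big),$$

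$$\text{(P2)}\quad\min_{L,E}\ \|L\|_*+\mu\|E\|_1\quad\text{subject to}\quad\mathcal W(L+E)=\check s.$$

They yield $\hat F:=\hat L+\hat E$ and $\hat s(x,y):=\langle W_{xy},\hat F\rangle$. The goal is to find how large $N$ must be for $\hat s$ to be accurate on all links.

## III. Channel Gain Prediction Using Low Rank

### A. Number of Radios

Let $F_r$ be a best rank-$r$ approximation of $F$.

**Theorem 1:** *Assume (a1)–(a3). Fix any $F\in\mathbb R^{n\times n}$, $1\le r\le n$, $\eta\in(0,1/2)$, and $\mu\ge1$. Suppose that*

$$N\ge C\sqrt{nr}\,\log n\,\log(n/\eta),\tag{4}$$

*and put $\gamma:=\sqrt{nr}\log(n/\eta)/N$. With probability at least $1-\eta$ over the radio positions, the following hold.*

*(i) If $\mathrm{rank}\,F\le r$ and $\varepsilon=0$, every solution of (P2) has $\hat F=F$.*

*(ii) If $\varepsilon>0$ and $\lambda=\varepsilon/\gamma$, every solution of (P1) satisfies*

$$|\hat s(x,y)-s(x,y)|\le C\|W_{xy}\|\big(\gamma\varepsilon+\|F-F_r\|_*\big)\quad\text{for all }x\ne y\text{ in }\mathcal A.\tag{5}$$

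*Proof:* See Section III-D.

*Remark 1:* By (3), $\|W_{xy}\|^2\lesssim1/(d|\sin2\theta|)$, so the prefactor in (5) is bounded except on short or nearly axis-parallel links. Since $\|E\|_*\le\|E\|_1$, the choice $\mu\ge1$ makes both programs penalize $\|\hat F\|_*$ alone. Compact deviations are still covered, because an arbitrary object in a $b\times b$ block adds at most $b$ to the rank.

### B. Optimality

**Proposition 1:** *(i) If $N(N-1)/2<nr$, then for every placement and every $F$ of rank at most $r$, some $F'$ of rank at most $r$ has the same noiseless data and a different map.*

*(ii) Under (a1)–(a2), the following holds with probability at least $1/2$. For every $\varepsilon>0$ and every $F$ of rank at most $r$, there are an $F'$ of rank at most $r$ and a link with $W_{xy}\ne0$ such that*

$$\|\mathcal W(F-F')\|_2\le\varepsilon,\qquad|\langle W_{xy},F-F'\rangle|\gtrsim\|W_{xy}\|\frac{\sqrt{nr}}{N\sqrt{\log n}}\,\varepsilon.$$

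*Proof:* Fix an $r$-dimensional space containing the columns of $F$. Let $\mathcal U$ be the $nr$-dimensional space of matrices with columns in it. Every nonzero matrix has a nonzero map, since a very short link isolates one grid point. If $\mathcal W$ has a kernel on $\mathcal U$, both conclusions therefore follow by scaling a kernel element. This proves (i).

Otherwise, the projector $\Pi$ onto $\mathcal W(\mathcal U)$ has trace $nr$. Hence some measured link $\ell$ has
$$\Pi_{\ell\ell}\ge nr\|W_\ell\|^2\Big/\sum_{\ell'}\|W_{\ell'}\|^2>0.$$
Choose $F'\in\mathcal U$ so that $\mathcal W(F-F')$ is the $\ell$-th column of $\Pi$ scaled to norm $\varepsilon$. Then $\langle W_\ell,F-F'\rangle=\varepsilon\sqrt{\Pi_{\ell\ell}}$. By (3), $\mathbb E\|W_{xy}\|^2\lesssim\log n$, and Markov's inequality completes the proof. ∎

Thus, for $\eta=1/n$, the radio count (4) is optimal within $O(\log^2n)$. The noise term of (5), as a uniform bound on $|\hat s-s|/\|W_{xy}\|$, is optimal within $O(\log^{3/2}n)$.

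### C. Backprojection From One Batch of Radios

The proof approximates an arbitrary matrix by a combination of measured ellipses. Call a pair $(x,y)$ *admissible* if both points are at distance at least $\kappa/4$ from $\mathcal S$ and $\theta\in[\pi/6,\pi/3]$. Such pairs have $\|J_{xy}\|\lesssim1$.

Fix a smooth nondecreasing $\zeta_0$ that equals $0$ on $(-\infty,\kappa/20]$ and $1$ on $[\kappa/10,\infty)$. Let $K$ be either $K_1:=100$ or $K_2:=10^8/\kappa^3$, and set $I_K:=\{\tau:\kappa Kn/40\le|\tau|\le3Kn\}$. For $z\in[-\kappa,1+\kappa]$, $\tau\in I_K$, and either sign, define the *Mellin vector*

$$v_{z,\tau}(t):=n^{-1/2}\zeta_0(\pm2(t-z))\,|t-z|^{i\tau},\qquad t=1/n,\dots,1.\tag{6}$$

Let $\mathcal V_K$ consist of all modulations $e^{iht}v_{z,\tau}(t)$ with $h\in\mathbb R$. This set is closed under conjugation. Put
$$\|Z\|_{(K)}:=n\sup_{v,v'\in\mathcal V_K}|v^TZv'|.$$
Expectations below are over independent uniform $x,y\in\mathcal A$.

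**Lemma 1:** *For each $K$ there are complex matrices $B_{xy}$ that vanish on inadmissible pairs, are $n^{O(1)}$-Lipschitz in $(x,y)$, and satisfy*

$$|B_{xy}(q)|\lesssim n\big(1+n|(q-x)\cdot\nu|\big)^{-2}.\tag{7}$$

*For every complex $Z$, the weight $g(x,y):=\sum_qB_{xy}(q)Z(q)$ has these properties.*

- **(p1)** $\|\mathbb E[gJ_{xy}]-Z\|_F\lesssim\|Z\|_F/n$.
- **(p2)** $\mathbb E|g|^2\lesssim n\|Z\|_F^2$.
- **(p3)** *For every $x$, $\mathbb E_y[gJ_{xy}]=H_x+R_x$ with $\|H_x\|\lesssim\|Z\|_{(K)}$ and $\|R_x\|_F\lesssim\|Z\|_F$.*
- **(p4)** *Both $S=\mathbb EH_xH_x^*$ and $S=\mathbb EH_x^*H_x$ satisfy*
$$\|S\|_F\lesssim\sqrt{n\log n}\,\|Z\|_F^2,\qquad\|S\|\lesssim\sqrt{n\log n}\,\|Z\|\,\|Z\|_F.$$

*Properties (p3) and (p4) also hold with $x$ and $y$ exchanged.*

*Proof:* See Appendix B.

The seminorm $\|Z\|_{(K)}$ can be of order $n\|Z\|_F$, which is too large. Using both values of $K$ removes this difficulty.

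**Lemma 2:** *Every $Z$ can be written as $Z_1+Z_2$ with $\|Z_j\|_F\lesssim\|Z\|_F$ and $\|Z_j\|_{(K_j)}\lesssim\sqrt n\|Z\|_F$ for $j=1,2$.*

*Proof:* See Appendix A.

Two standard inequalities for random $n\times n$ matrices will be used. For independent centered $X_i$, symmetrization and [17, Thm. 4.1.1] give

$$\mathbb E\Big\|\sum_iX_i\Big\|^2\lesssim\log n\sum_i\mathbb E\|X_i\|^2.\tag{8}$$

For i.i.d. $X_i$ with $\|X_i\|\le b$ and $\|\mathbb EX_iX_i^*\|,\|\mathbb EX_i^*X_i\|\le\vartheta$, the matrix Bernstein inequality [17, Thm. 6.1.1] gives

$$\mathbb E\Big\|\frac1m\sum_{i=1}^mX_i-\mathbb EX_1\Big\|\lesssim\sqrt{\frac{\vartheta\log n}m}+\frac{b\log n}m.\tag{9}$$

A *batch* consists of $2m$ radios $x_1,\dots,x_m,y_1,\dots,y_m$. With $G(x,y):=g(x,y)J_{xy}$, its backprojection is $Y:=m^{-2}\sum_{i,j}G(x_i,y_j)$. Hoeffding's decomposition reads

$$Y-\mathbb EG=\frac1m\sum_i\big(\mathbb E_yG(x_i,y)-\mathbb EG\big)+\frac1m\sum_j\big(\mathbb E_xG(x,y_j)-\mathbb EG\big)+\frac1{m^2}\sum_{i,j}G^\circ(x_i,y_j),\tag{10}$$

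where $G^\circ:=G-\mathbb E_xG-\mathbb E_yG+\mathbb EG$ is centered in each variable. Apply (8) over $i$ given the $y_j$, and then over $j$ given $x_i$. By (p2),

$$\mathbb E\Big\|\frac1{m^2}\sum_{i,j}G^\circ(x_i,y_j)\Big\|\lesssim\frac{\sqrt n\log n}m\|Z\|_F.\tag{11}$$

The first two sums in (10) are the fan terms.

**Lemma 3:** *Let $Z$ be real with $\|Z\|_F=1$, and let $m$ exceed a suitable constant. With probability at least $1/2$, one batch yields a real decomposition $Z=\mathcal W^*(c)+X+R$, with $c$ supported on the links of the batch, such that*

$$\|c\|_2\le C_0\sqrt n/m,\qquad\|X\|\le C_0\sqrt n\log n/m,\qquad\|R\|_F\le1/4.$$

*Proof:* Split $Z$ by Lemma 2, and let $g$ be the sum of the weights for $(Z_1,K_1)$ and $(Z_2,K_2)$. Adding the corresponding fans gives $\|H_x\|\lesssim\sqrt n$ and $\|R_x\|_F\lesssim1$. The matrices $S:=\mathbb EH_xH_x^*$ and $S':=\mathbb EH_x^*H_x$ have squared Frobenius norms $O(n\log n)$.

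Let $P$ and $P'$ project onto the eigenspaces of $S$ and $S'$ with eigenvalues above $\vartheta:=C'n\log n/m$. Put $H_x^\flat:=(I-P)H_x(I-P')$. Then

$$\mathbb E\|H_x-H_x^\flat\|_F^2\le\mathrm{tr}(PS)+\mathrm{tr}(P'S')\le\frac{\|S\|_F^2+\|S'\|_F^2}{\vartheta}\lesssim\frac m{C'}.$$

Hence the centered average of $H_{x_i}-H_{x_i}^\flat+R_{x_i}$ has expected Frobenius norm $O(C'^{-1/2}+m^{-1/2})$. By (9), the centered average of $H^\flat_{x_i}$ has expected spectral norm $O(\sqrt{C'n}\log n/m)$. Treat the fans of the $y_j$ in the same way.

Collect the bias from (p1) and the terms bounded in Frobenius norm into $-R$. Collect the remaining terms of (10) into $-X$. Then $Z=Y+X+R$. For large constants $C'$ and $m$, we have $\mathbb E\|R\|_F\le1/24$ and, using (11), $\mathbb E\|X\|\lesssim\sqrt n\log n/m$.

Finally, $Y=\mathcal W^*(c)$ with $c_{ij}=m^{-2}|x_i-y_j|^{1/2}g(x_i,y_j)$, and $\mathbb E\|c\|_2^2\lesssim n/m^2$. Apply Markov's inequality three times and take real parts. ∎

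### D. Dual Certificates and Proof of Theorem 1

The next lemma is a form of the golfing scheme of [9].

**Lemma 4:** *Let $(\mathcal X,|\cdot|)$ be a real normed space of dimension $d_0$. Let $\mathcal K\subset\mathcal X$ be a closed, convex, symmetric set that depends on the radios. Suppose that, for each fixed $u$, a procedure using one batch succeeds with probability at least $1/2$ in producing $u'\in|u|\mathcal K$ with $|u-u'|\le|u|/2$.*

*Given $Q\ge4\log_2(4d_0)$ disjoint batches and a fixed finite set $\mathcal Z\subset\mathcal X$, the following holds with probability at least $1-(|\mathcal Z|+d_0)e^{-Q/8}$: every $u\in\mathcal Z$ lies in $3|u|\mathcal K$, and $\mathcal K$ is a neighborhood of $0$.*

*Proof:* Apply the procedure to the current residual with each batch in turn, keeping the residual unchanged upon failure. By the Azuma–Hoeffding inequality, at least $Q/4$ attempts succeed, except with probability $e^{-Q/8}$. Then $u$ is within $2^{-Q/4}|u|$ of $2|u|\mathcal K$.

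Take a union bound over $\mathcal Z$ and an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. Every unit vector is then within $d_02^{-Q/4}\le1/4$ of $2d_0\mathcal K$. By iteration, the unit ball lies in $4d_0\mathcal K$. Thus each $u\in\mathcal Z$ lies in $(2+4d_02^{-Q/4})|u|\mathcal K\subset3|u|\mathcal K$. ∎

*Proof of Theorem 1:* Let $U,V\in\mathbb R^{n\times r}$ hold leading singular vectors of $F$. Let $\mathcal P_\perp X:=(I-UU^T)X(I-VV^T)$, let $T$ be the kernel of $\mathcal P_\perp$, and put $\mathcal P_T:=\mathrm{id}-\mathcal P_\perp$. Then $\|\mathcal P_TX\|_F\le\sqrt{2r}\|X\|$.

Form $Q:=\lceil C'\log(n/\eta)\rceil$ batches with $m:=\lfloor N/(2Q)\rfloor$. By (4), $\beta:=C_0\sqrt n\log n/m$ satisfies $\beta\sqrt{2r}\le1/6$. Take $\mathcal X=\mathbb R^{n\times n}$ with the Frobenius norm, and

$$\mathcal K:=\{\mathcal W^*(c)+X:\ \|c\|_2\le C_0\sqrt n/m,\ X\in T^\perp,\ \|X\|\le\beta\}.$$

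Lemma 3 supplies the procedure required by Lemma 4. It returns $\mathcal W^*(c)+\mathcal P_\perp X$, and the residual $\mathcal P_TX+R$ has norm at most $1/2$.

Let $\mathcal M$ consist of $UV^T$, the $n^2$ coordinate matrices, and all $J_{xy}$. Each $J_{xy}$ records where a quadratic polynomial is negative on $\mathcal G$. Such sets have VC dimension at most 6, so there are at most $(n^2+1)^6$ of them by the Sauer–Shelah lemma. Apply Lemma 4 to $\mathcal Z=\mathcal P_T\mathcal M$. With probability at least $1-\eta$, every $M\in\mathcal M$ has a representation

$$\mathcal P_TM=\mathcal W^*(c)+X,\qquad\|c\|_2\lesssim\gamma\|M\|,\quad X\in T^\perp,\quad\|X\|\le\|M\|/2.\tag{12}$$

Put $\tilde F:=\hat F-F$ and $t:=\|F-F_r\|_*$. By (12),

$$|\langle M,\tilde F\rangle|\lesssim\|M\|\big(\gamma\|\mathcal W(\tilde F)\|_2+\|\mathcal P_\perp\tilde F\|_*\big),\qquad M\in\mathcal M.\tag{13}$$

Duality gives $\|\hat F\|_*\ge\langle UV^T,\hat F\rangle+\|\mathcal P_\perp\hat F\|_*$. Together with (12) for $M=UV^T$, this yields

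$$\|\hat F\|_*-\|F\|_*\ge\tfrac12\|\mathcal P_\perp\tilde F\|_*-C\gamma\|\mathcal W(\tilde F)\|_2-2t.\tag{14}$$

In case (i), the left side is nonpositive, $\mathcal W(\tilde F)=0$, and $t=0$. Hence $\mathcal P_\perp\tilde F=0$, and (13) for the coordinate matrices gives $\tilde F=0$.

In case (ii), let $u:=\|\mathcal W(\tilde F)-\epsilon\|_2$. Compare the cost of the solution with that of $(F,0)$, and use (14) and $\lambda\gamma=\varepsilon$ to get

$$u^2+\lambda\|\mathcal P_\perp\tilde F\|_*\le\varepsilon^2+2C\varepsilon(u+\varepsilon)+4\lambda t.$$

The left side is therefore $O(\varepsilon^2+\lambda t)$. It follows that $\|\mathcal P_\perp\tilde F\|_*$ and $\gamma\|\mathcal W(\tilde F)\|_2$ are both $O(\gamma\varepsilon+t)$. Now (13) with $M=J_{xy}$ gives (5). ∎

## IV. Sparse Outliers

Scattered outliers can give $F$ full rank, and the $\ell_1$ term is then needed. Call $E$ *$k$-sparse along lines* if every strip of width $1/n$ contains at most $k$ of its nonzero entries. For example, $n$ uniformly random outlier positions have $k=O(\log n)$ with high probability.

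**Theorem 2:** *Assume (a1)–(a3) with $\varepsilon=0$, and let $1\le r,k\le n^{1/4}$. Let $F=L+E$, with $(L,E)$ independent of the radios. Suppose that $L$ has rank $r$, that its column and row spaces are each uniformly distributed, and that $E$ is $k$-sparse along lines. There are constants $C_1$ and $C$ such that, if*

$$\mu=C_1\sqrt{r/n}\,\log^2n\qquad\text{and}\qquad N\ge Ck\sqrt{nr}\,\log^4n,$$

*then $(L,E)$ is the unique solution of (P2) with probability at least $1-1/n$.*

*Proof:* See Appendix C.

*Remark 2:* The positions, signs, and sizes of the outliers may depend on $L$. For polylogarithmic $k$, the radio count matches Proposition 1(i) up to logarithms. The dependence on larger $k$ is not claimed to be optimal.

## V. Conclusion

Under (a1)–(a3), a fixed rank-$r$ loss field and its whole channel gain map can be recovered from $\sqrt{nr}$ random radios, up to logarithmic factors, and this order is necessary. The dependence among links that share a radio thus costs at most logarithms.

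The guarantees hold for each field with high probability, and are not asserted for all fields simultaneously. The constants are large. The proof uses spatial frequencies above the Nyquist limit of the grid, which model (1) contains because a sharp ellipse is sampled at points. It therefore does not cover continuous fields or smooth beam profiles.

## Appendix

### A. Mellin Vectors and Proof of Lemma 2

Three classical estimates are needed. First, if the real numbers $\lambda_j$ are $h$-separated, then [18]

$$\int_{-A}^A\Big|\sum_ju_je^{i\tau\lambda_j}\Big|^2d\tau\lesssim(A+1/h)\sum_j|u_j|^2.\tag{15}$$

Next, let $f$ be real and smooth on a subinterval of $[0,1]$, let $\Sigma:=\sum e^{if(t)}$ over the points $t=j/n$ of that interval, and let $1\le\Delta\lesssim n$. The van der Corput and Kusmin–Landau inequalities [19, Ch. 2] give

$$|f''|\asymp\Delta\ \Longrightarrow\ |\Sigma|\lesssim n/\sqrt\Delta,\tag{16}$$

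$$f'\text{ monotone and }\Delta\lesssim|f'|\le n\ \Longrightarrow\ |\Sigma|\lesssim n/\Delta.\tag{17}$$

By partial summation, both allow bounded amplitudes of bounded variation, such as the cutoffs in (6).

**Lemma 5:** *Fix the sign in (6), and let $z$ range over $[-\kappa,1+\kappa]$. For all $u\in\mathbb C^n$ and $P\succeq0$:*

- **(m1)** $\int_{I_K}|u^Tv_{z,\tau}|^2d\tau\lesssim\|u\|_2^2$ *for each $z$.*
- **(m2)** $\int|u^Tv_{z,\tau}|^2dz\lesssim\|u\|_2^2/n$ *for each $\tau\in I_K$.*
- **(m3)** $\int\sup_{\tau\in I_K}v_{z,\tau}^TP\bar v_{z,\tau}\,dz\lesssim\sqrt{\log n/n}\,\|P\|_F$.

*Moreover,* **(m4)** $|\langle v,v'\rangle|\lesssim n^{-1/2}$ *for all $v\in\mathcal V_{K_1}$ and $v'\in\mathcal V_{K_2}$.*

*Proof:* On the support of a Mellin vector, $\kappa/40\le|t-z|\le2$. The numbers $\log|t-z|$ are thus $1/(2n)$-separated, and (15) gives (m1).

For (m2), majorize the range of $z$ by a smooth cutoff and expand the square. The $(t,t')$ term has phase $\tau\log\frac{t-z}{t'-z}$. Its $z$-derivative has modulus $\asymp n|t-t'|$, and its higher derivatives are $O(n|t-t'|)$. Two integrations by parts bound the Gram entry by $Cn^{-1}(1+n|t-t'|)^{-2}$. Schur's test gives (m2).

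The inner product of two Mellin vectors is $1/n$ times an exponential sum with phase

$$f(t)=\tau\log|t-z|-\tau'\log|t-z'|.$$

Modulations do not change $f''$. If $\tau\in I_{K_1}$ and $\tau'\in I_{K_2}$, then
$$n\gtrsim|f''|\ge n\big(\kappa K_2/160-4800K_1/\kappa^2\big)\ge n.$$
So (16) gives (m4).

For (m3), take $\tau,\tau'\in I_K$ and $|z-z'|\le c$, with $c$ a small constant. We claim that

$$|\langle v_{z,\tau},v_{z',\tau'}\rangle|^2\lesssim(1+n|z-z'|)^{-1}.\tag{18}$$

We may assume $\Delta:=n|z-z'|\ge1$. The difference $f-(\tau-\tau')\log|t-z|$ has first and second derivatives $O(\Delta)$. If $|\tau-\tau'|\ge C\Delta$ with $C$ large, then $|f''|\asymp|\tau-\tau'|$, and (16) proves the claim.

Otherwise $|f'|\lesssim\Delta$, so $|f'|\le n$ when $c$ is small. Moreover,

$$f''(t)+\frac{f'(t)}{t-z}=\frac{\tau'(z'-z)}{(t-z)(t-z')^2},$$

and the right side has modulus $\asymp\Delta$. Thus $|f''|\asymp\Delta$ wherever $|f'|\le c'\Delta$, for a small constant $c'$. Since $f'$ is rational of bounded degree, the range of summation splits into $O(1)$ intervals on which (16) or (17) applies. This proves (18).

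Now split the range of $z$ into $O(1)$ intervals of length at most $c$. On each, choose a measurable maximizer $\tau(z)$ and write $v_z:=v_{z,\tau(z)}$. By the Cauchy–Schwarz inequality and (18),

$$\int v_z^TP\bar v_z\,dz\le\|P\|_F\Big(\iint|\langle v_z,v_{z'}\rangle|^2dz\,dz'\Big)^{1/2}\lesssim\|P\|_F\sqrt{\frac{\log n}n}.\qquad∎$$

*Proof of Lemma 2:* Let $\mathcal B$ be the Frobenius unit ball. Let $\mathcal C_j$ be the closed absolutely convex hull of $\{\sqrt n\,vv'^T:v,v'\in\mathcal V_{K_j}\}$. By (m4), $|\langle X_1,X_2\rangle|\le C$ for all $X_1\in\mathcal C_1$ and $X_2\in\mathcal C_2$.

The norm $|Z|_j:=\max\{\|Z\|_F,n^{-1/2}\|Z\|_{(K_j)}\}$ has dual unit ball $\mathrm{conv}(\mathcal B\cup\mathcal C_j)\subset\mathcal B+\mathcal C_j$. The dual unit ball of the norm $\min_{Z_1+Z_2=Z}(|Z_1|_1+|Z_2|_2)$ is the intersection of these two dual balls. Any $Y$ in it equals both $G_1+X_1$ and $G_2+X_2$, with $G_j\in\mathcal B$ and $X_j\in\mathcal C_j$. Therefore

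$$C\ge|\langle Y-G_1,Y-G_2\rangle|\ge\|Y\|_F^2-2\|Y\|_F-1.$$

So $\|Y\|_F\lesssim1$, and the lemma follows by duality. ∎

### B. Proof of Lemma 1

Call a function *uniformly smooth* if it and each of its derivatives are bounded independently of $n$. Write $x=t\nu+ae$ and $y=t\nu+be$ with $a<b$, so that $dx\,dy=(b-a)\,d\theta\,dt\,da\,db$.

*1) Construction.* Fix a smooth $\chi\ge0$, supported in the interior of $\mathcal A$ at distance at least $\kappa/4$ from $\mathcal S$, and positive at distance $\kappa/2$ from $\mathcal S$. Put
$$\zeta(p,x,y):=\prod_{i=1}^2\zeta_0(p_i-x_i)\,\zeta_0(y_i-p_i).$$
If $(x,y)$ is admissible and $J_{xy}(p)=1$, then $p$ is within $O(1/n)$ of the segment and at least $\kappa/4$ from its ends. Consequently,

$$d_1,d_2\ge\kappa/10\quad\text{and}\quad\zeta(p,x,y)=1.\tag{19}$$

Fix a smooth $\varphi$, supported in the square of side $4\pi$ centered at $K\nu_{\pi/4}$, with $\sum_{j\in\mathbb Z^2}\varphi(\xi+2\pi j)=1$. Then

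$$(2\pi)^{-2}\int\varphi(\xi)e^{i\xi\cdot j}d\xi=\mathbf 1\{j=0\},\qquad j\in\mathbb Z^2.\tag{20}$$

If $\rho>0$ and $\varphi(\rho\nu_\theta)\ne0$, then $|\rho-K|\le9$ and $|\theta-\pi/4|\le0.1$. For such $(\rho,\theta)$, define

$$D(\rho,q,\theta):=\iint\chi(x)\chi(y)\zeta(q,x,y)\sin^2\big(\rho\,\omega(q,x,y)\big)(b-a)\,da\,db,$$

where $t=q\cdot\nu$, so that $x$ and $y$ run along a line through $q$.

For $q\in\mathcal S$, this line meets $\{\chi>0\}$ on both sides of $q$. On the support of $\zeta$, the function $\omega$ is uniformly smooth and converges uniformly to $w\sqrt{2d_1d_2/(d_1+d_2)}$ as $n\to\infty$. This limit is strictly increasing in $b$, so the limit of $D$ is positive. By compactness, $D\gtrsim1$ for $q$ in a fixed neighborhood of $\mathcal S$. Define

$$\alpha(\rho,q,x,y):=\frac{|\mathcal A|^2}{8\pi^2}\,\chi(x)\chi(y)\zeta(q,x,y)\,\frac{\rho^2\varphi(\rho\nu)\sin(\rho\,\omega(q,x,y))}{D(\rho,q,\theta)},$$

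$$\Psi(v,q,x,y):=\int_0^\infty\alpha\,e^{i\rho v}d\rho,\qquad B_{xy}(q):=n\,\Psi\big(n(t-q\cdot\nu),q,x,y\big).$$

Extend $\alpha$ to all $q\in\mathbb R^2$ using a fixed smooth cutoff equal to $1$ on $\mathcal S$. Then $\alpha$ is uniformly smooth with bounded support. Hence $\Psi$ and its derivatives decrease rapidly in $v$. This gives (7) and the claims on support and Lipschitz continuity.

*2) Proof of (p1).* Substitute $t=p\cdot\nu+v/n$ and $\xi=\rho\nu$. By (2),

$$\mathbb E[J_{xy}(p)B_{xy}(q)]=(2\pi)^{-2}\int h_{pq}(\xi)\,e^{in\xi\cdot(p-q)}d\xi,$$

$$h_{pq}(\rho\nu):=\frac{(2\pi)^2}{|\mathcal A|^2\rho}\iint(b-a)\int_{|v|<\omega(p,x,y)}\alpha(\rho,q,x,y)e^{i\rho v}\,dv\,da\,db.$$

Here $\omega$ does not depend on $v$. By (19), the factor $\zeta_0(d_1)\zeta_0(d_2)$ can be inserted without changing the integral. After rescaling $v$ by $\omega$, the expression is uniformly smooth in $\xi$, $p$, $q$, and the coefficient $1/n$ of $v$ in $t$.

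Set $p=q$ and replace that coefficient by $0$. The inserted factor is then $1$ wherever $\alpha\ne0$, and the $v$-integral equals $2\alpha\sin(\rho\omega)/\rho$. By the definition of $D$, the expression becomes exactly $\varphi(\xi)$. Therefore $h_{pq}-\varphi$ has bounded support and $C^4$ norm $O(|p-q|+1/n)$. Integration by parts and (20) give

$$\big|\mathbb E[J_{xy}(p)B_{xy}(q)]-\mathbf 1\{p=q\}\big|\lesssim n^{-1}(1+n|p-q|)^{-3}.$$

Schur's test proves (p1).

*3) Proof of (p2).* The substitution $t=q'\cdot\nu+v/n$ gives

$$\mathbb E[B_{xy}(q)\overline{B_{xy}(q')}]=n\int\tilde h_{qq'}(\xi)\,e^{in\xi\cdot(q'-q)}d\xi,$$

$$\tilde h_{qq'}(\rho\nu):=\frac1{|\mathcal A|^2\rho}\iiint(b-a)\,\alpha(\rho,q,x,y)e^{i\rho v}\,\overline{\Psi(v,q',x,y)}\,dv\,da\,db.$$

By the rapid decrease of $\Psi$, this amplitude is uniformly smooth in $\xi$, and it has bounded support. The expectation is thus $O(n(1+n|q-q'|)^{-3})$, and Schur's test proves (p2).

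*4) Structure of a fan.* Fix $x$ and let $\Gamma_x(p,q):=\mathbb E_y[J_{xy}(p)B_{xy}(q)]$. By (19), the factor $\zeta(p,x,y)$ may be inserted. So only points with $p_i-x_i\ge\kappa/20$ and $q_i-x_i\ge\kappa/20$, $i=1,2$, matter.

Let $(l_p,\theta_p)$ be the polar coordinates of $p-x$, and put

$$\sigma_p:=\log\tan\theta_p=\log|p_2-x_2|-\log|p_1-x_1|,\qquad\Theta:=n(\sigma_p-\sigma_q).$$

Use polar coordinates $(d,\theta)$ for $y-x$, and set $\theta=\theta_p+v/(nl_p)$. The integrand vanishes unless $|v|\lesssim1$, and there the following three approximations hold.

- The point $y$ is within $O(1/n)$ of $y_p:=x+d(\cos\theta_p,\sin\theta_p)$.
- By (2), the set of $v$ with $J_{xy}(p)=1$ differs from $\{|v|<\omega(p,x,y_p)\}$ by measure $O(1/n)$.
- With $b_q:=l_q\sin\theta_q\cos\theta_q\in[\kappa/30,2]$, the first argument of $\Psi$ is
$$nl_q\sin(\theta-\theta_q)=b_q\Theta+vl_q/l_p+O\big((1+\Theta^2)/n\big).$$

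For large $|\Theta|$, this argument and its approximation both have the sign of $\Theta$ and modulus $\gtrsim|\Theta|$. The rapid decrease of $\Psi$ and its derivatives therefore gives $\Gamma_x=\Gamma_x^0+O(n^{-1}(1+|\Theta|)^{-2})$, where

$$\Gamma_x^0(p,q):=\frac1{|\mathcal A|l_p}\int_0^\infty d\,\zeta(p,x,y_p)\int_{|v|<\omega(p,x,y_p)}\Psi\big(b_q\Theta+vl_q/l_p,\,q,x,y_p\big)\,dv\ \mathrm dd.$$

Along each grid row, the values $n\sigma_q$ are separated by a constant. Hence the error kernel has row and column sums $O(1)$. Applied to $Z$, it defines $R_x$, with $\|R_x\|_F\lesssim\|Z\|_F$. Set $H_x(p):=\sum_q\Gamma_x^0(p,q)Z(q)$.

Insert the definition of $\Psi$ and substitute $\tau=n\rho b_q$, which lies in $I_K$. This gives

$$\Gamma_x^0(p,q)=\frac1n\int_{I_K}\psi(\tau/n,p,q,x)\,e^{i\tau(\sigma_p-\sigma_q)}d\tau,$$

where $\psi$ is uniformly smooth and supported in $(p,q)\in\mathcal A^2$. Expand it in a $2\pi$-periodic Fourier series,
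$$\psi=\sum_{j\in\mathbb Z^4}(1+|j|)^{-5}\,\psi_j(\tau/n,x)\,e^{ij\cdot(p,q)},\qquad|\psi_j|\lesssim1.$$
Multiply each term by the four cutoffs $\zeta_0(2(p_i-x_i))$ and $\zeta_0(2(q_i-x_i))$, which equal $1$ on the support of $\psi$. Since $e^{i\tau\sigma_p}$ factors over the two coordinates of $p$,

$$H_x=\sum_j(1+|j|)^{-5}A_jH_{x,j}A_j',\qquad H_{x,j}:=\int_{I_K}c_{x,j}(\tau)\,\bar v_{x_1,\tau}v_{x_2,\tau}^T\,d\tau,\tag{21}$$

$$c_{x,j}(\tau):=n\,\psi_j(\tau/n,x)\,v_{x_1,\tau}^TZ^{(j)}\bar v_{x_2,\tau}.$$

Here $x=(x_1,x_2)$, the matrices $A_j,A_j'$ are diagonal, unitary, and independent of $x$, and $Z^{(j)}(q):=e^{i(j_3q_1+j_4q_2)}Z(q)$.

*5) Proof of (p3) and (p4).* By definition, $|c_{x,j}|\lesssim\|Z\|_{(K)}$. The Cauchy–Schwarz inequality and (m1) give $\|H_{x,j}\|\lesssim\sup_\tau|c_{x,j}(\tau)|$. This proves (p3).

Let $P\succeq0$. The dual form of (m1), applied to $v_{x_2,\tau}$, gives
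$$\mathrm{tr}(PH_{x,j}H_{x,j}^*)\lesssim\int_{I_K}|c_{x,j}(\tau)|^2\,v_{x_1,\tau}^TP\bar v_{x_1,\tau}\,d\tau.$$
Integrate over $x_2$ using (m2), and then over $z=x_1$:

$$\mathbb E\,\mathrm{tr}(PH_{x,j}H_{x,j}^*)\lesssim n\iint\big(v_{z,\tau}^TZ^{(j)}Z^{(j)*}\bar v_{z,\tau}\big)\big(v_{z,\tau}^TP\bar v_{z,\tau}\big)\,d\tau\,dz.$$

Bound either factor by its supremum over $\tau$, integrate the other by (m1), and apply (m3). The result is at most

$$C\sqrt{n\log n}\,\min\big\{\|Z\|_F^2\,\|P\|_F,\ \|ZZ^*\|_F\,\mathrm{tr}P\big\}.$$

By (21) and the Cauchy–Schwarz inequality, the same bound holds for $\mathrm{tr}(P\,\mathbb EH_xH_x^*)$. Taking the supremum over $P$ and using $\|ZZ^*\|_F\le\|Z\|\|Z\|_F$ gives (p4) for $\mathbb EH_xH_x^*$. Exchanging the two coordinates treats $\mathbb EH_x^*H_x$.

For the fan at $y$, use polar coordinates for $y-x$, $y-p$, and $y-q$. Only the sign in the cutoffs and the sign of $\tau$ change, and (6) allows both. ∎

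### C. Proof of Theorem 2

Use Lemma 1 with $K=K_1$ and batches of size $m:=\lceil C_2k\sqrt{nr}\log^3n\rceil$, so that $\sqrt n\log n\le m\le n$. Let $U$, $V$, and $T$ be associated with $L$ as in Section III-D. Let $\Omega$ be the space of matrices supported within the support of $E$.

*1) Two bounds for one batch.* Lemma 1 and (9)–(11) show that the backprojection $Y$ of any $Z$ satisfies

$$\mathbb E\|Y-Z\|\lesssim\Big(\frac1{\sqrt m}+\frac{\sqrt n\log n}m\Big)\|Z\|_F+\Big(\frac{\sqrt n\log^{3/2}n}m\|Z\|\|Z\|_F\Big)^{1/2}+\frac{\log n}m\|Z\|_{(K)}.\tag{22}$$

Next, let $|f|\le1$ be supported on admissible pairs. We claim that $\|\mathbb E[fJ_{xy}]\|_\infty\lesssim1/n$ and that, with probability $1-o(1)$,

$$\Big\|\frac1{m^2}\sum_{i,j}f(x_i,y_j)J_{x_iy_j}-\mathbb E[fJ_{xy}]\Big\|_\infty\lesssim\frac{\log n}{m\sqrt n}\le\frac1n.\tag{23}$$

Given $p$ and one endpoint, $f(x,y)J_{xy}(p)\ne0$ confines the other endpoint to a sector with apex $p$ and aperture $O(1/n)$. This gives the bound on the mean. Since $m\le n$, Chernoff's inequality and a union bound show that, with probability $1-o(1)$, every such sector contains $O(\log n)$ of the $x_i$.

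Condition on such $x_i$. The function $y\mapsto\sum_if(x_i,y)J_{x_iy}(p)$ is then $O(\log n)$, with second moment $O(m\log n/n)$. By Bernstein's inequality, its sum over the $y_j$ deviates from the conditional mean by $O(m\log n/\sqrt n)$ for all $p$. That mean, divided by $m^2$, is an average of $m$ independent terms of size $O(1/n)$. By Hoeffding's inequality, it deviates by $O(n^{-1}\sqrt{\log n/m})$ for all $p$. This proves (23).

*2) The random subspaces.* Realize the column space as the range of an $n\times r$ standard Gaussian matrix $G$. Its least singular value exceeds $\sqrt n/2$, except with probability $e^{-cn}$. For a class $\mathcal Y$ of complex matrices with $n$ rows, let $\mathcal N(u)$ be its covering number in spectral norm. Apply [16, Thm. 3.5(a) and (2.1)] to $\{I_r\otimes Y^T:Y\in\mathcal Y\}$. With probability at least $1-n^{-2}$,

$$\sup_{\mathcal Y}\|G^TY\|_F\lesssim\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+\sqrt r\sup_{\mathcal Y}\|Y\|_F+\sqrt{\log n}\sup_{\mathcal Y}\|Y\|.\tag{24}$$

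The row space is handled in the same way.

First take $\mathcal Y=\mathcal V_K$. Its parameters $(z,\tau,h\bmod2\pi n)$ give $\mathcal N(u)\le(n/u)^C$ for $u\le1$. Hence $\|U^Tv\|_2$ and $\|V^Tv\|_2$ are $O(\sqrt{r\log n/n})$ on $\mathcal V_K$. Every $Z\in T$ equals $UU^TZ+(I-UU^T)ZVV^T$, so

$$\|Z\|_{(K)}\lesssim\sqrt{nr\log n}\,\|Z\|,\qquad Z\in T.\tag{25}$$

Next, let $\mathcal Y$ consist of the matrices of Frobenius norm at most $C/\sqrt r$ in the closed absolutely convex hull of $\{B_{xy}/n\}$. By (7) and Schur's test, $\|B_{xy}/n\|\lesssim1$. We cover $\mathcal Y$ by Maurey's sampling argument. By (8), each element is within $u$ of an average of $O(u^{-2}\log n)$ generators, each multiplied by a scalar of modulus at most one. By the Lipschitz property, these multiples have $u$-nets of size $(n/u)^C$. Thus
$$\log\mathcal N(u)\lesssim u^{-2}\log^2n\qquad(u\ge1/n).$$
For smaller $u$, use the volume bound $\log\mathcal N(u)\lesssim n^2\log(C/u)$. The integral in (24) is then $O(\log^2n)$, and

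$$\sup_{\mathcal Y}\|\mathcal P_TY\|_F\lesssim\log^2n/\sqrt n.\tag{26}$$

Condition on $(L,E)$ satisfying (25) and (26), an event of probability $1-O(n^{-2})$.

*3) The low-rank part.* Let $Z\in T$ with $\|Z\|\le1$, so that $\|Z\|_F\le\sqrt{2r}$, and let $g$ be its weight. For a set $\mathcal O$ of pairs of probability at most $r/n$, put
$$Y_{\mathcal O}:=r^{-1}\mathbb E\big[\mathbf 1_{\mathcal O}\,(\bar g/|g|)\,B_{xy}\big],$$
with $0/0:=0$. The dual form of (p2) gives $\|Y_{\mathcal O}\|_F\lesssim r^{-1/2}$, so $Y_{\mathcal O}\in\mathcal Y$. By (26),

$$\mathbb E[|g|\mathbf 1_{\mathcal O}]=r\sum_qY_{\mathcal O}(q)Z(q)\le\frac rn\Lambda,\qquad\Lambda:=C\sqrt{nr}\log^2n.$$

Hence $\{|g|>\Lambda\}$ has no subset of probability exactly $r/n$. As the law of $(x,y)$ has no atoms, this set has probability below $r/n$. Therefore $\mathbb E[|g|\mathbf 1\{|g|>\Lambda\}]\le r\Lambda/n=o(1)$.

Let $Y_T$ be the real part of the backprojection with the truncated weight $g\mathbf 1\{|g|\le\Lambda\}$. The last bound, (22), and (25) give $\mathbb E\|Y_T-Z\|=o(1)$. By (23), $\|Y_T\|_\infty\lesssim\Lambda/n$. For $C_1$ large, it follows that, with probability $1-o(1)$,

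$$\|Y_T-Z\|\le1/8,\qquad\|Y_T\|_\infty\le\mu/8.\tag{27}$$

*4) The sparse part.* Let $Z'\in\Omega$ with $\|Z'\|_\infty\le\mu$, let $g'$ be its weight, and let $Y_\Omega$ be the real part of its backprojection. Sparsity along lines and (7) give

$$\|Z'\|\le k\mu\lesssim n^{-1/8}\log^2n,\qquad\|Z'\|_F\le\mu\sqrt{nk},\qquad\|Z'\|_{(K)}\le nk\mu,\qquad|g'|\lesssim nk\mu.$$

By (22), $\mathbb E\|Y_\Omega\|\lesssim C_1/C_2+o(1)$. By (23) and (p1), $\|Y_\Omega-Z'\|_\infty=o(\mu)$ with probability $1-o(1)$. For $C_2$ large, it follows that, with probability at least $2/3$,

$$\|Y_\Omega\|\le1/8,\qquad\|Y_\Omega-Z'\|_\infty\le\mu/8.\tag{28}$$

*5) The certificate.* Equip $\mathcal X:=T\times\Omega$ with the norm $\max\{\|Z\|,\|Z'\|_\infty/\mu\}$, and let

$$\mathcal K:=\big\{(\mathcal P_TY,\mathcal P_\Omega Y):\ Y\in\mathrm{range}\,\mathcal W^*,\ \|\mathcal P_\perp Y\|\le\tfrac14,\ \|Y-\mathcal P_\Omega Y\|_\infty\le\tfrac\mu4\big\}.$$

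This set is convex and symmetric. It is closed, being the sum of a compact set and a subspace. Since $\|\mathcal P_TX\|\le2\|X\|$, (27) and (28) show that $Y=Y_T+Y_\Omega$ supplies the procedure required by Lemma 4.

Apply that lemma to $(UV^T,\mu\,\mathrm{sgn}E)$ with $O(\log n)$ batches. With probability at least $1-n^{-2}$, there is $Y\in\mathrm{range}\,\mathcal W^*$ with

$$\mathcal P_TY=UV^T,\quad\|\mathcal P_\perp Y\|\le\tfrac34,\qquad\mathcal P_\Omega Y=\mu\,\mathrm{sgn}E,\quad\|Y-\mathcal P_\Omega Y\|_\infty\le\tfrac34\mu.$$

Moreover, $(\mathcal P_T,\mathcal P_\Omega)$ maps $\mathrm{range}\,\mathcal W^*$ onto $T\times\Omega$.

The conclusion now follows as in [7], [20]. Let $(L+\Delta_1,E+\Delta_2)$ be feasible for (P2). Then $\langle Y,\Delta_1+\Delta_2\rangle=0$, so its cost exceeds that of $(L,E)$ by at least
$$\tfrac14\|\mathcal P_\perp\Delta_1\|_*+\tfrac\mu4\|\Delta_2-\mathcal P_\Omega\Delta_2\|_1.$$
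A minimizer therefore has $\Delta_1\in T$ and $\Delta_2\in\Omega$. Choose $Y'\in\mathrm{range}\,\mathcal W^*$ with $\mathcal P_TY'=\Delta_1$ and $\mathcal P_\Omega Y'=\Delta_2$. Then $0=\langle Y',\Delta_1+\Delta_2\rangle=\|\Delta_1\|_F^2+\|\Delta_2\|_F^2$. ∎
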